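# From Approximation Algorithms to Dominating Polytopes in Two-Stage Robust Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage robust linear programs with $m$ uncertain righthand sides, further rows without uncertainty, and recourse matrices of arbitrary sign. Polyhedral approximation replaces the uncertainty set $\mathcal U$ by a dominating polytope that is chosen without looking at the instance. Assuming that 3SAT requires circuits of size $2^{n^{\Omega(1)}}$, we show that approximation algorithms can be replaced by such polytopes, one uncertainty set at a time. Let $\mathcal U$ be any down-monotone polytope with 0/1 vertices or with quasi-polynomially many facets. If some quasi-polynomial algorithm has factor $\alpha$ on $\mathcal U$, then a dominating polytope with $\exp(\operatorname{poly}(\alpha,1/\varepsilon,\log m))$ vertices has factor $(1+\varepsilon)\alpha$. We construct this polytope by linear optimization over $\mathcal U$. Thus, for constant and polylogarithmic factors, polyhedral approximation is optimal among quasi-polynomial algorithms on each of these sets, up to $1+\varepsilon$. For an arbitrary convex down-monotone $\mathcal U\subseteq[0,1]^m$, such a polytope attains the factor $\alpha$ if the uncertain rows may be violated by $\varepsilon$. Under the same assumption, we determine the infimum of the achievable constant factors for every family of matroid uncertainty sets.

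**Keywords:** Robust Optimization · Two-Stage Robust Optimization · Linear Programming · Approximation Algorithm · Hardness of Approximation

## 1 Introduction

A two-stage robust linear program is a game in three moves. The planner fixes a decision $\boldsymbol x$, an adversary picks a righthand side from an uncertainty set $\mathcal U$, and the planner reacts with a decision $\boldsymbol y$. If the scenarios are listed explicitly, the game is a single linear program with one copy of $\boldsymbol y$ per scenario. Common uncertainty sets, such as the budgeted set [6], have exponentially many vertices, and the problem becomes hard [12].

Polyhedral approximation restores a short list of scenarios. Ben-Tal, El Housni and Goyal [3] replace $\mathcal U$ by a simplex that dominates it. The General Polyhedral Approximation (GPA) of Grunau, Niemann and Stiller [14] admits any dominating polytope. For the budgeted set, they show how additional vertices improve the approximation factor.

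This freedom raises two questions. Which polytope should be used for a given $\mathcal U$? And how much is lost by using a polytope at all? The polytope ignores the matrices and the costs of the instance. One might therefore expect that, on some uncertainty sets, affine policies, semidefinite relaxations or scenario generation guarantee better factors than any polytope of moderate size.

**Our Results.** We answer both questions for factors up to polylogarithmic size and quasi-polynomial running times. We assume that 3SAT requires circuits of size $2^{n^{\Omega(1)}}$, which is weaker than the non-uniform Exponential Time Hypothesis. As usual, $\mathcal U$ is convex, down-monotone and scaled to the unit cube.

The main result is Theorem 4. Let $\mathcal U$ be a polytope with 0/1 vertices or with quasi-polynomially many facets. Suppose that a quasi-polynomial algorithm guarantees the factor $\alpha$ for all instances over $\mathcal U$. It may be randomized and may use unlimited preprocessing of $\mathcal U$. Then GPA guarantees the factor $(1+\varepsilon)\alpha$ with a polytope that has $\exp(\operatorname{poly}(\alpha,1/\varepsilon,\log m))$ vertices. A greedy procedure finds this polytope without access to the algorithm. Consequently, for every family of such sets, the computational and the geometric approximation threshold coincide (Corollary 1). Theorem 3 covers all convex uncertainty sets, at the price of an additive tolerance $\varepsilon$ in the uncertain rows.

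Both thresholds are governed by one quantity. It compares the support function of $\mathcal U$ at a probability vector with its value at the empirical distribution of a small sample. If sampling never increases the value by much more than a factor $\alpha$, a small dominating polytope exists (Theorem 1, which needs no complexity assumption). Otherwise 3SAT can be encoded in instances over this very set $\mathcal U$ (Theorem 2).

Under the same assumption we give two applications. For families of matroid polytopes, which include single, disjoint and nested integral budgets, the threshold has a closed form (Theorem 5). For polytopes with quasi-polynomially many facets, a polylogarithmic factor is achievable in quasi-polynomial time only if a simplex already achieves such a factor (Theorem 6).

The results concern guarantees for all instances of the model in [14]. Subclasses such as covering problems can admit better factors. Moreover, the number of vertices grows with $\alpha$, so we do not determine the best factor when it is a power of $m$.

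**Related Work.** Bertsimas and Goyal [5] prove a factor $O(\sqrt m)$ for affine policies. Factors that depend on the geometry of $\mathcal U$ are given in [3, 4, 14, 23]. For the budget $\Gamma$, the factors in [14] are $\Gamma/\Lambda$ with at most $m^\Lambda$ vertices and $m/\Gamma$ for the quasi-nominal solution, which plans for all deviations at once. Ben-Tal et al. [3] show that polynomially many vertices give no substantial improvement over the simplex when $\Gamma=\sqrt m$. That bound limits domination but not other algorithms. Goerigk and Khosravi [13] optimize dominating scenarios for an explicit list of cost scenarios.

Feige et al. [12] prove a nearly logarithmic hardness bound for the budgeted set. For nonnegative recourse, affine policies match it [11] and have polylogarithmic factors on packing uncertainty sets [10]. Poss et al. [19] classify the exact decision problems. These hardness results concern particular uncertainty sets, or sets chosen by the reduction. We know of no earlier matching lower bound for an arbitrary prescribed set. In spirit, our result resembles Raghavendra's theorem [20] that, under the Unique Games Conjecture, one relaxation is optimal for every constraint satisfaction problem. Approximation by polytopes with few vertices is also studied in convex geometry [2], and its connection to oracle algorithms is classical [8]. In our setting the algorithm sees the entire instance.

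Our proofs use several known ideas. Conditioning on a few samples to remove correlations is the pinning argument of Montanari [16] and of Raghavendra and Tan [21]. Relating small covers to the behavior of samples is a theme of learning theory [1]. The reduction starts from the PCP of Moshkovitz and Raz [17]. It applies the Nisan–Wigderson construction [18], in the manner of Trevisan's extractor [24], to solutions of the Sherali–Adams relaxation [22].

**Notation.** Vectors and matrices are bold, $\boldsymbol e_i$ is a unit vector and $\mathbf 1$ is the all-ones vector. We write $[m]=\{1,\dots,m\}$ and $\boldsymbol w(\mathcal I)=\sum_{i\in\mathcal I}w_i$. The logarithm $\log$ has base 2. The set of probability vectors in $\mathbb R^m$ is $\Delta$. For $\boldsymbol p\in\Delta$, the random vector $\hat{\boldsymbol p}_r\in\Delta$ is the empirical distribution of $r$ independent draws from $\boldsymbol p$. The inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker can be found in [7].

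## 2 Algorithms and Dominating Polytopes

We use the model of [14]:

$$
\begin{aligned}
z_{AR}(\mathcal U)=\min_{\boldsymbol x}\ &\boldsymbol c^T\boldsymbol x+\max_{\boldsymbol h\in\mathcal U}\min_{\boldsymbol y(\boldsymbol h)}\boldsymbol d^T\boldsymbol y(\boldsymbol h)\\
\text{s.t. }&\boldsymbol A\boldsymbol x+\boldsymbol B\boldsymbol y(\boldsymbol h)\ge\boldsymbol h&&\forall\boldsymbol h\in\mathcal U\\
&\boldsymbol C\boldsymbol x+\boldsymbol D\boldsymbol y(\boldsymbol h)\ge\boldsymbol b&&\forall\boldsymbol h\in\mathcal U\\
&\boldsymbol x\ge\mathbf 0,\ \boldsymbol y(\boldsymbol h)\ge\mathbf 0.
\end{aligned}\tag{1}
$$

Here $\boldsymbol A,\boldsymbol C,\boldsymbol b,\boldsymbol c,\boldsymbol d$ are nonnegative, while $\boldsymbol B$ and $\boldsymbol D$ are arbitrary. These rational data form an *instance*, whose encoding length is at least $m$. The uncertainty set is fixed and is not part of the instance.

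Throughout, $m\ge2$ and $\mathcal U\subseteq[0,1]^m$ is compact, convex and contains all unit vectors. It is also *down-monotone*: with a point $\boldsymbol h$ it contains every $\boldsymbol h'$ with $\mathbf 0\le\boldsymbol h'\le\boldsymbol h$. For $\boldsymbol w\ge\mathbf 0$ we write

$$\|\boldsymbol w\|:=\max_{\boldsymbol h\in\mathcal U}\boldsymbol h^T\boldsymbol w .$$

This function is convex and monotone, and $\|\boldsymbol w\|_\infty\le\|\boldsymbol w\|\le\|\boldsymbol w\|_1$.

We compare two notions of approximation. Both have a factor $\alpha\ge1$ and a tolerance $\eta\ge0$ in the uncertain rows. The usual notions are obtained for $\eta=0$.

**Definition 1 (Approximable Set).** *Let $t,a\ge1$. The set $\mathcal U$ is $(\alpha,\eta)$-approximable with effort $(t,a)$ if, for every $N$, a Boolean circuit of size at most $2^{(t+\log N)^a}$ maps each feasible instance of encoding length at most $N$ to a rational number $\mathrm{ALG}$ with*

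$$z_{AR}(\mathcal U-\eta\mathbf 1)\le\mathrm{ALG}\le\alpha\,z_{AR}(\mathcal U).\tag{2}$$

Polynomial and quasi-polynomial algorithms have effort $(1,a)$ for a constant $a$. The parameter $t$ allows an additional factor $2^t$ in the running time. The circuits may depend on $\mathcal U$ in any way. Randomized algorithms are included, by taking the median of independent runs and fixing the random bits.

A set $\mathcal V$ *dominates* another set if every point of the latter is componentwise at most some point of $\mathcal V$.

**Definition 2 (Dominating Set).** *A finite set $\mathcal S\subseteq\mathcal U$ is $(\alpha,\eta)$-dominating if the polytope $\mathcal V=\alpha\operatorname{conv}\mathcal S$ dominates $\mathcal U-\eta\mathbf 1$.*

Computing $z_{AR}(\mathcal V)$ is a linear program with $|\mathcal S|$ copies of the second stage. This is GPA with a single polytope. Its guarantee is known for $\eta=0$, and the same argument allows a tolerance.

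**Lemma 1 (cf. Ben-Tal et al. [3]).** *If $\mathcal S$ is $(\alpha,\eta)$-dominating, then $\mathrm{ALG}=z_{AR}(\mathcal V)$ satisfies (2).*

*Proof.* A second-stage decision for a point of $\mathcal V$ is feasible for every smaller righthand side, which gives the first inequality. Since $\boldsymbol b\ge\mathbf 0$, multiplying a solution for $\mathcal U$ by $\alpha$ gives a solution for $\alpha\,\mathcal U\supseteq\mathcal V$. ∎

We will work with the dual form of domination.

**Lemma 2.** *A finite set $\mathcal S\subseteq\mathcal U$ is $(\alpha,\eta)$-dominating if and only if*

$$\|\boldsymbol p\|\le\alpha\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\boldsymbol p+\eta\qquad\forall\boldsymbol p\in\Delta.\tag{3}$$

*Proof.* For each $\boldsymbol h\in\mathcal U$, the minimax theorem gives

$$\min_{\boldsymbol v\in\operatorname{conv}\mathcal S}\ \max_{i\in[m]}\,(h_i-\alpha v_i)=\max_{\boldsymbol p\in\Delta}\Big(\boldsymbol h^T\boldsymbol p-\alpha\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\boldsymbol p\Big).$$

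Domination means that this value is at most $\eta$ for all $\boldsymbol h\in\mathcal U$. ∎

Our aim is a converse of Lemma 1. It passes through the following quantity.

**Definition 3 (Sampling Excess).** *For $\alpha\ge1$ and a sample size $r\ge1$, the sampling excess of $\mathcal U$ is*

$$\gamma_r(\alpha):=\max_{\boldsymbol p\in\Delta}\big(\mathbb E\|\hat{\boldsymbol p}_r\|-\alpha\|\boldsymbol p\|\big).\tag{4}$$

In the first term the adversary chooses a scenario after seeing $r$ random rows. In the second term it knows only their distribution. For example, take the budgeted set $\mathcal U_\Gamma=\{\boldsymbol h\in[0,1]^m\mid\mathbf 1^T\boldsymbol h\le\Gamma\}$ and the uniform vector $\boldsymbol p$. Then $\|\boldsymbol p\|=\Gamma/m$, whereas $\|\hat{\boldsymbol p}_r\|=1$ for all $r\le\Gamma$.

## 3 Building the Polytope from Samples

This section shows that a small sampling excess is equivalent to the existence of a small dominating set. The factor $\alpha$ is preserved in both directions.

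Fix $\varepsilon\in(0,1]$ and suppose that $\gamma_r(\alpha)\le\eta$ with $0\le\eta\le1$. We say that $\boldsymbol v\in\mathcal U$ *covers* $\boldsymbol p\in\Delta$ if

$$\|\boldsymbol p\|\le\alpha\,\boldsymbol v^T\boldsymbol p+\eta+2\varepsilon .$$

Put

$$J=\Big\lceil\frac{r\ln m}{\varepsilon^2}\Big\rceil,\qquad T=Jr,\qquad\rho=\frac{\varepsilon}{4\alpha}\,m^{-T}.\tag{5}$$

For a finite set $\mathcal P\subseteq\Delta$ and a sequence $z\in[m]^\tau$, let $\boldsymbol p_z$ be the average of the vectors $\boldsymbol p\in\mathcal P$ with weights proportional to $\prod_{j=1}^{\tau}p_{z_j}$. Sequences for which all weights vanish are ignored. Let $\boldsymbol v_z\in\mathcal U$ maximize $\boldsymbol v^T\boldsymbol p_z$.

**Lemma 3.** *For every finite nonempty $\mathcal P\subseteq\Delta$ there are $\tau<T$ and $z\in[m]^\tau$ such that $\boldsymbol v_z$ covers at least $\rho|\mathcal P|$ vectors of $\mathcal P$.*

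*Proof.* Choose $\boldsymbol P$ uniformly from $\mathcal P$. Given $\boldsymbol P$, draw $i_1,i_2,\dots$ independently from it. Consider the conditional entropies $H_j=H(i_{j+1}\mid i_1,\dots,i_j)$, measured with the natural logarithm. The draws are exchangeable, so $\ln m\ge H_0\ge H_1\ge\dots\ge0$. Hence some $\tau\in\{0,r,\dots,(J-1)r\}$ satisfies

$$H_\tau-H_{\tau+r}\le\frac{\ln m}{J}\le\frac{\varepsilon^2}{r}.$$

Let $Z=(i_1,\dots,i_\tau)$ and $Y=(i_{\tau+1},\dots,i_{\tau+r})$. Given $Z$, every entry of $Y$ has distribution $\mathbb E[\boldsymbol P\mid Z]=\boldsymbol p_Z$. Averaged over $Z$, the relative entropy of the conditional law of $Y$ with respect to the product $\boldsymbol p_Z^{\otimes r}$ is

$$rH_\tau-\sum_{j=0}^{r-1}H_{\tau+j}\le r(H_\tau-H_{\tau+r})\le\varepsilon^2 .$$

By the inequalities of Pinsker and Jensen, the average total variation distance between these two laws is at most $\varepsilon$.

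Let $\hat{\boldsymbol P}$ be the empirical distribution of $Y$. Then $\mathbb E[\hat{\boldsymbol P}\mid\boldsymbol P]=\boldsymbol P$ and $\|\hat{\boldsymbol P}\|\in[0,1]$. We first use convexity. Then we replace the conditional law of $Y$ by the product and apply $\gamma_r(\alpha)\le\eta$ to $\boldsymbol p_Z$:

$$\mathbb E\|\boldsymbol P\|\le\mathbb E\|\hat{\boldsymbol P}\|\le\alpha\,\mathbb E\|\boldsymbol p_Z\|+\eta+\varepsilon=\alpha\,\mathbb E[\boldsymbol v_Z^T\boldsymbol P]+\eta+\varepsilon .$$

Thus the random variable $\alpha\boldsymbol v_Z^T\boldsymbol P+\eta+2\varepsilon-\|\boldsymbol P\|$ has expectation at least $\varepsilon$. It never exceeds $4\alpha$, so it is nonnegative with probability at least $\varepsilon/(4\alpha)$. The at most $m^T$ points $\boldsymbol v_z$ with $z\in[m]^\tau$ therefore jointly cover an $\varepsilon/(4\alpha)$ fraction of $\mathcal P$. One of them covers a $\rho$ fraction. ∎

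Let $\psi=\ln(2\rho^{-1}\ln m)\ge1$ and $s=\lceil(\alpha/\varepsilon)^4\psi\rceil$. Let $\Delta_s$ be the set of probability vectors whose entries are multiples of $1/s$.

**Definition 4 (Greedy Polytope).** *Start with $\mathcal P=\Delta_s$ and $\mathcal S=\emptyset$. While $\mathcal P$ is nonempty, compute $\boldsymbol v_z$ for all sequences $z$ of length less than $T$. Add to $\mathcal S$ one of these points that covers the most vectors of $\mathcal P$, and delete the covered vectors from $\mathcal P$. The greedy polytope is $\alpha\operatorname{conv}\mathcal S$.*

**Theorem 1.** *Let $\alpha\ge1$, $\eta\ge0$ and $\varepsilon\in(0,1]$.*

*(i) If $\mathcal S$ is $(\alpha,\eta)$-dominating, then $\gamma_r(\alpha)\le\eta+\alpha\sqrt{\ln|\mathcal S|/(2r)}$ for every $r$.*

*(ii) If $\gamma_r(\alpha)\le\eta$, then there is an $(\alpha,\eta+3\varepsilon)$-dominating set $\mathcal S$ with*

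$$\ln|\mathcal S|=O\big(r^2\varepsilon^{-2}\log^2m+\log\alpha\big).$$

*It can be computed with $\exp(\operatorname{poly}(r,\alpha/\varepsilon,\log m))$ arithmetic operations and linear optimizations over $\mathcal U$.*

*Proof.* For $\boldsymbol v\in\mathcal U$, the number $\boldsymbol v^T\hat{\boldsymbol p}_r$ is an average of $r$ independent variables in $[0,1]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give, for every finite $\mathcal S\subseteq\mathcal U$,

$$\mathbb E\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\hat{\boldsymbol p}_r\le\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\boldsymbol p+\sqrt{\frac{\ln|\mathcal S|}{2r}}.\tag{6}$$

Applying (3) to $\hat{\boldsymbol p}_r$ and then (6) proves (i).

For (ii) we may assume $\eta\le1$, since otherwise $\mathcal S=\{\mathbf 0\}$ suffices. Take $\mathcal S$ from Definition 4. We have $|\Delta_s|\le m^s$, and by Lemma 3 every round deletes at least a $\rho$ fraction of the remaining vectors. Hence

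$$|\mathcal S|\le1+\frac{s\ln m}{\rho}\le\frac{2s\ln m}{\rho},\qquad\ln|\mathcal S|\le\psi+\ln s .$$

This is the claimed size, and the procedure takes $m^{O(s+T)}$ operations.

It remains to pass from $\Delta_s$ to $\Delta$. The choice of $s$ ensures $(\alpha/\varepsilon)^2\psi\le s$ and $(\alpha/\varepsilon)^2\ln s\le(\alpha/\varepsilon)^2\sqrt s\le s$. Thus $\alpha\sqrt{\ln|\mathcal S|/(2s)}\le\varepsilon$. For any $\boldsymbol p\in\Delta$, the vector $\hat{\boldsymbol p}_s$ lies in $\Delta_s$ and is covered by a point of $\mathcal S$. Convexity and (6) yield

$$\|\boldsymbol p\|\le\mathbb E\|\hat{\boldsymbol p}_s\|\le\alpha\,\mathbb E\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\hat{\boldsymbol p}_s+\eta+2\varepsilon\le\alpha\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\boldsymbol p+\eta+3\varepsilon .$$

Lemma 2 completes the proof. ∎

## 4 The Power of a General Recourse

We now show that a large sampling excess makes problem (1) hard over the given set $\mathcal U$. We use the following assumption. Constants in later statements may depend on it.

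**Hypothesis (H).** *There is a $\zeta\in(0,1]$ such that, for all sufficiently large $n$, no circuit of size $2^{n^\zeta}$ decides the satisfiability of all 3CNF formulas of size at most $n$.*

Given a vector $\boldsymbol p\in\Delta$ and a formula, we construct a polytope of probability vectors. If the formula is satisfiable, the polytope contains a vector that behaves like a sample $\hat{\boldsymbol p}_r$. Otherwise all its points are close to $\boldsymbol p$. This polytope will supply the dual prices of the second stage.

A *label cover instance* consists of a bipartite graph without isolated vertices, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. A labeling of the vertices *satisfies* an edge if it assigns an allowed pair to its endpoints. We need the following weak form of the main theorem of [17]. The alphabet size is made exact by adding labels that satisfy no edge.

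**Lemma 4 (Moshkovitz and Raz [17]).** *There is an integer $c_0\ge1$ with the following property. Let $1/\xi$ be an integer between $2$ and $n$. A 3CNF formula of size at most $n$ can be transformed into a label cover instance with at most $(n/\xi)^{c_0}$ edges and $\log|\Sigma|=\xi^{-c_0}$, in time polynomial in $n$ and $|\Sigma|$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\xi$ fraction of the edges.*

Fix such an instance and a number $\delta\in(0,1)$. Let $u=2\lceil\log m\rceil$, and let $\ell$ be an integer such that $2^\ell$ is at least $u$ and at least the number of edges. Put

$$Q=\lceil4^{1/\delta}\rceil,\qquad k=\lceil u\,2^{\delta\ell}\rceil+2.\tag{7}$$

Distribute the strings $f\in\{0,1\}^\ell$ as evenly as possible among the edges. Write $\operatorname{left}(f)$ and $\operatorname{right}(f)$ for the endpoints of the edge of $f$. No edge receives more than twice the average number of strings. For an unsatisfiable formula, every labeling therefore satisfies the edges of at most a $2\xi$ fraction of the strings.

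The Sherali–Adams polytope $\mathcal M$ has a variable $\mu_{\mathcal T}(\sigma)\ge0$ for every set $\mathcal T$ of at most $k$ vertices and every labeling $\sigma\in\Sigma^{\mathcal T}$. Its constraints are:

- $\mu_{\mathcal T}(\sigma)=0$ if $\sigma$ violates an edge inside $\mathcal T$,
- $\mu_{\mathcal T'}$ is the marginal of $\mu_{\mathcal T}$ whenever $\mathcal T'\subseteq\mathcal T$,
- $\mu_\emptyset=1$.

The first two groups are homogeneous equations, which we write as $\boldsymbol E\boldsymbol\mu=\mathbf 0$. The polytope may be empty if the formula is unsatisfiable.

Next choose words $\chi^1,\dots,\chi^u\in[Q]^\ell$ such that any two agree in at most $\delta\ell$ positions. A greedy choice works, because each word excludes at most a fraction $2^\ell Q^{-\delta\ell}\le2^{-\ell}$ of all words. Let

$$\mathcal Z=\{0,1\}^{[\ell]\times[Q]},\qquad q=|\mathcal Z|=2^{Q\ell},\qquad\Omega=\Sigma^u .$$

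A *seed* $z\in\mathcal Z$ selects the $u$ strings $f_j(z)=(z_{i,\chi^j_i})_{i\in[\ell]}$. For $\boldsymbol\mu\in\mathcal M$, let $\nu_z$ be the joint distribution of the labels of

$$\operatorname{right}(f_1(z)),\ \dots,\ \operatorname{right}(f_u(z)).$$

Since $u\le k$, this distribution on $\Omega$ is well defined, and it depends linearly on $\boldsymbol\mu$. A labeling that satisfies all edges gives a point of $\mathcal M$ for which every $\nu_z$ is a point mass. For an unsatisfiable formula, the distributions cannot even concentrate on short lists.

**Lemma 5.** *Suppose that the formula is unsatisfiable. For every $\boldsymbol\mu\in\mathcal M$ and all lists $\mathcal L_z\subseteq\Omega$ with $|\mathcal L_z|\le m$,*

$$\frac1q\sum_{z\in\mathcal Z}\nu_z(\mathcal L_z)\le4\xi.\tag{8}$$

*Proof.* Draw $z$ uniformly, $\omega$ from $\nu_z$, and $j$ uniformly from $[u]$. We guess $\omega_j$ from $z$ and $\omega_1,\dots,\omega_{j-1}$ by the halving rule [15]: among the words of $\mathcal L_z$ with this prefix, take a most frequent next symbol. If there is no such word, guess a fixed symbol.

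If $\omega\in\mathcal L_z$, every wrong guess at least halves the number of consistent words. There are then at most $\log m\le u/2$ wrong guesses along $\omega$. The success probability is therefore at least half the left side of (8). We show that it is at most $2\xi$.

Fix $j$ and all bits of $z$ that are not read by $f_j$. Now $z$ is determined by the uniformly distributed string $f=f_j(z)$. For $i\ne j$, the string $f_i(z)$ depends on at most $\delta\ell$ bits of $f$, so it takes at most $2^{\delta\ell}$ values. Let $\mathcal T$ consist of the right endpoints of all these values, over all $i\ne j$. This set does not depend on $f$, and $|\mathcal T|\le k-2$. The guess is a function of $f$ and the labeling $\sigma$ of $\mathcal T$.

By consistency of the marginals, we may evaluate the success probability under the local distribution on $\mathcal T\cup\{\operatorname{left}(f),\operatorname{right}(f)\}$. Condition on a labeling $\sigma$ with $\mu_{\mathcal T}(\sigma)>0$. Let $\pi_\sigma(f)$ be the largest conditional probability of a label of $\operatorname{right}(f)$. Given $f$ and $\sigma$, the guess is correct with probability at most $\pi_\sigma(f)$.

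Now label the whole graph. Each right vertex receives a most likely label given $\sigma$. Each left vertex receives a random label from its conditional distribution given $\sigma$. Under the conditioned local distribution, $\operatorname{right}(f)$ carries its chosen label with probability $\pi_\sigma(f)$. In that event the label of $\operatorname{left}(f)$ forms an allowed pair with it. Hence our random labeling satisfies the edge of $f$ with probability at least $\pi_\sigma(f)$.

It follows that $\mathbb E_f\,\pi_\sigma(f)\le2\xi$. Averaging over $\sigma$, the fixed bits and $j$ proves the lemma. ∎

We next assign a probability vector to every pair of a seed and a word. From here on let

$$s=\big\lceil\xi^{-2}\ln(8q|\Omega|)\big\rceil,\qquad r=qs.\tag{9}$$

**Lemma 6.** *For every $\boldsymbol p\in\Delta$ there are vectors $\boldsymbol w_{z,\omega}\in\Delta_s$, for $z\in\mathcal Z$ and $\omega\in\Omega$, with the following properties.*

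*(i) Every choice of words $(\omega_z)_{z\in\mathcal Z}$ satisfies $\big\|\frac1q\sum_z\boldsymbol w_{z,\omega_z}\big\|\ge\mathbb E\|\hat{\boldsymbol p}_r\|-\xi$.*

*(ii) For every $z\in\mathcal Z$ and $\mathcal I\subseteq[m]$, fewer than $m$ words $\omega$ satisfy $\boldsymbol w_{z,\omega}(\mathcal I)>\boldsymbol p(\mathcal I)+\xi$.*

*Proof.* Let the $\boldsymbol w_{z,\omega}$ be independent copies of $\hat{\boldsymbol p}_s$. By (9), we have $|\Omega|e^{-2\xi^2s}\le1/(8q)$.

For a fixed choice of words, the average in (i) is distributed as $\hat{\boldsymbol p}_r$. Changing one of its $r$ draws changes $\|\hat{\boldsymbol p}_r\|$ by at most $1/r$. By McDiarmid's inequality and a union bound, (i) fails with probability at most

$$|\Omega|^qe^{-2\xi^2r}=\big(|\Omega|e^{-2\xi^2s}\big)^q\le\frac18 .$$

For fixed $z$, $\mathcal I$ and $\omega$, Hoeffding's inequality bounds the probability of the event in (ii) by $e^{-2\xi^2s}$. These events are independent for different $\omega$. So (ii) fails with probability at most

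$$q\,2^m\big(|\Omega|e^{-2\xi^2s}\big)^m\le q(4q)^{-m}\le\frac14 .$$

Both properties therefore hold with positive probability. ∎

These vectors do not depend on the formula. Define a nonnegative matrix $\boldsymbol F$ by

$$\boldsymbol F\boldsymbol\mu=\frac1q\sum_{z\in\mathcal Z}\sum_{\omega\in\Omega}\nu_z(\omega)\,\boldsymbol w_{z,\omega}.$$

Then $\boldsymbol F\boldsymbol\mu\in\Delta$ for all $\boldsymbol\mu\in\mathcal M$. Let $\boldsymbol e_\emptyset$ be the unit vector of the coordinate $\mu_\emptyset$. Our instance has one first-stage variable $x\ge0$ and second-stage variables $\boldsymbol y,\boldsymbol y',\boldsymbol y''\ge\mathbf 0$:

$$
\begin{aligned}
\min\ &x\\
\text{s.t. }&\boldsymbol y(\boldsymbol h)\ge\boldsymbol h&&\forall\boldsymbol h\in\mathcal U\\
&x\,\boldsymbol e_\emptyset-\boldsymbol F^T\boldsymbol y(\boldsymbol h)+\boldsymbol E^T\big(\boldsymbol y'(\boldsymbol h)-\boldsymbol y''(\boldsymbol h)\big)\ge\mathbf 0&&\forall\boldsymbol h\in\mathcal U.
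\end{aligned}\tag{10}
$$

It has the form (1) and respects all its sign conditions.

**Lemma 7.** *The instance (10) is feasible. If the formula is satisfiable, then $z_{AR}(\mathcal U-\eta\mathbf 1)\ge\mathbb E\|\hat{\boldsymbol p}_r\|-\xi-\eta$ for all $\eta\ge0$. Otherwise $z_{AR}(\mathcal U)\le\|\boldsymbol p\|+5\xi$.*

*Proof.* For a fixed $\boldsymbol h\in\mathbb R^m$, the dual of minimizing $x$ is

$$\max\{\boldsymbol h^T\boldsymbol w\mid\mathbf 0\le\boldsymbol w\le\boldsymbol F\boldsymbol\mu,\ \boldsymbol E\boldsymbol\mu=\mathbf 0,\ \mu_\emptyset\le1,\ \boldsymbol\mu\ge\mathbf 0\}.$$

Zero is feasible. Every $\mu_{\mathcal T}$ has total mass $\mu_\emptyset$, so the dual is bounded, and a nonzero feasible $\boldsymbol\mu$ is a point of $\mathcal M$ scaled by a factor of at most one. By strong duality, (10) is feasible and

$$z_{AR}(\mathcal U)=\max\big(\{0\}\cup\{\|\boldsymbol F\boldsymbol\mu\|\mid\boldsymbol\mu\in\mathcal M\}\big).$$

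Since $\boldsymbol F\boldsymbol\mu\in\Delta$, we also get $z_{AR}(\mathcal U-\eta\mathbf 1)\ge\|\boldsymbol F\boldsymbol\mu\|-\eta$ for each $\boldsymbol\mu\in\mathcal M$.

If the formula is satisfiable, choose $\boldsymbol\mu$ such that all $\nu_z$ are point masses and apply Lemma 6(i).

Otherwise let $\boldsymbol\mu\in\mathcal M$, $\boldsymbol w=\boldsymbol F\boldsymbol\mu$ and $\mathcal I=\{i\mid w_i>p_i\}$. Let $\mathcal L_z$ be the list of exceptional words for $z$ and $\mathcal I$ in Lemma 6(ii). Lemma 5 gives

$$\boldsymbol w(\mathcal I)\le\boldsymbol p(\mathcal I)+\xi+\frac1q\sum_z\nu_z(\mathcal L_z)\le\boldsymbol p(\mathcal I)+5\xi .$$

As $\mathcal U\subseteq[0,1]^m$, we conclude that $\|\boldsymbol w\|\le\|\boldsymbol p\|+\boldsymbol w(\mathcal I)-\boldsymbol p(\mathcal I)\le\|\boldsymbol p\|+5\xi$. ∎

The remaining bounds are stated in terms of

$$\Theta:=t+\frac{\alpha}{\varepsilon}+\log m\ \ge3.\tag{11}$$

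**Theorem 2.** *Assume (H). For every $a\ge1$ there is a constant $K$ with the following property. If $\mathcal U$ is $(\alpha,\eta)$-approximable with effort $(t,a)$ and $\varepsilon\in(0,1]$, then*

$$\gamma_r(\alpha)\le\eta+\varepsilon$$

*for a sample size $r\le\Theta^K$ that depends only on $a,t,\alpha,\varepsilon$ and $m$.*

*Proof.* Let $K_1$ be a sufficiently large constant, and choose

$$\xi=\frac1{\lceil7\alpha/\varepsilon\rceil},\qquad\delta=\frac{\zeta}{6ac_0},\qquad n=\lceil\Theta^{K_1}\rceil,\qquad\ell=\lceil2c_0\log n\rceil .$$

Then $1/\xi\le8\Theta\le n$ and $u\le2\Theta$. For formulas of size at most $n$, Lemma 4 yields at most $n^{2c_0}\le2^\ell$ edges and $\log|\Sigma|\le(8\Theta)^{c_0}$. Since $Q$ is a constant, $q$ is polynomial in $n$. The sample size $r$ from (9) is therefore at most $\Theta^K$ for a constant $K$.

Suppose that some $\boldsymbol p\in\Delta$ has $\mathbb E\|\hat{\boldsymbol p}_r\|>\alpha\|\boldsymbol p\|+\eta+\varepsilon$. We build a circuit for 3SAT. It stores the vectors of Lemma 6, constructs the instance (10) from the formula and applies the approximation circuit. By Lemma 7,

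$$
\begin{aligned}
\mathrm{ALG}&>\alpha\|\boldsymbol p\|+\varepsilon-\xi&&\text{if the formula is satisfiable,}\\
\mathrm{ALG}&\le\alpha\|\boldsymbol p\|+5\alpha\xi&&\text{otherwise.}
\end{aligned}
$$

These bounds lie in $[0,1]$ and differ by at least $\varepsilon-6\alpha\xi\ge\xi$. A comparison with a stored multiple of $\xi$ thus decides satisfiability.

It remains to bound the size of the circuit. We have $k=O(\Theta\,n^{2c_0\delta})$, and $\mathcal M$ has at most $(1+2^{\ell+1}|\Sigma|)^k$ variables. The instance can be constructed in time polynomial in this number and in $q$, $|\Omega|$, $s$ and $m$. Its encoding length and the size of the constructing circuit are therefore at most $2^X$, where

$$X=O\big(n^{2c_0\delta}\,\Theta^{c_0+1}\log n\big).$$

The hidden constant does not depend on $K_1$. Since $\Theta\le n^{1/K_1}$ and $n\ge3^{K_1}$, a large $K_1$ ensures

$$t+X\le n^{3c_0\delta}=n^{\zeta/(2a)}.$$

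The whole circuit then has size $2^{O(n^{\zeta/2})}$. For large $K_1$ this contradicts (H). ∎

*Remark 1 (First-Stage Decisions).* The objective of (10) is its only first-stage variable. Theorem 2 and its consequences therefore also apply to algorithms that return an approximate first-stage decision without a bound on its cost.

## 5 Optimality of Polyhedral Approximation

Combining the previous two sections gives a converse of Lemma 1 for all uncertainty sets.

**Theorem 3.** *Assume (H). For every $a\ge1$ there is a constant $K$ with the following property. If $\mathcal U$ is $(\alpha,\eta)$-approximable with effort $(t,a)$ and $\varepsilon\in(0,1]$, then $\mathcal U$ has an $(\alpha,\eta+\varepsilon)$-dominating set with at most $2^{\Theta^K}$ points. This set can be computed with $2^{\Theta^K}$ arithmetic operations and linear optimizations over $\mathcal U$.*

*Proof.* Theorem 2 with accuracy $\varepsilon/4$ gives an explicit $r\le\Theta^{O(1)}$ with $\gamma_r(\alpha)\le\eta+\varepsilon/4$. Now apply Theorem 1(ii) with accuracy $\varepsilon/4$. ∎

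To remove the tolerance, we must deal with directions $\boldsymbol p\in\Delta$ for which $\|\boldsymbol p\|$ is small. For two large classes of polytopes, such directions can be avoided.

A polytope $\mathcal U$ with $L$ facets has, by down-monotonicity, a description

$$\mathcal U=\{\boldsymbol h\ge\mathbf 0\mid\boldsymbol G\boldsymbol h\le\mathbf 1\}\tag{12}$$

with a nonnegative matrix $\boldsymbol G$ of at most $L$ rows. Its entries are at most one, because $\mathcal U$ contains the unit vectors.

**Lemma 8.** *Let $\varepsilon\in(0,1]$. Put $\kappa=1$ if $\mathcal U$ is a polytope with 0/1 vertices, or $\kappa=40\varepsilon^{-2}\ln(4L+4)$ if $\mathcal U$ is a polytope with $L$ facets. For every $\boldsymbol w\ge\mathbf 0$ there is a vector $\boldsymbol w'$ with*

$$\mathbf 0\le\boldsymbol w'\le\boldsymbol w,\qquad\|\boldsymbol w\|\le(1+\varepsilon)\|\boldsymbol w'\|,\qquad\|\boldsymbol w'\|_1\le\kappa\|\boldsymbol w'\|.$$

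*Proof.* In the first case, restrict $\boldsymbol w$ to the support of a maximizing vertex.

In the second case, scale such that $\|\boldsymbol w\|=1$, and let $\boldsymbol h\in\mathcal U$ be a maximizer. Put $\theta=2/\kappa$. Independently replace each entry $h_i<\theta$ by $\theta$ with probability $h_i/\theta$, and by zero otherwise. Call the result $\boldsymbol h'$.

Let $\boldsymbol g$ be $\boldsymbol w$ or a row of $\boldsymbol G$. Then $\boldsymbol g\in[0,1]^m$ and $\boldsymbol g^T\boldsymbol h\le1$. The independent centered terms of $\boldsymbol g^T(\boldsymbol h'-\boldsymbol h)$ have absolute value at most $\theta$ and total variance at most $\theta\,\boldsymbol g^T\boldsymbol h\le\theta$. Bernstein's inequality gives

$$\Pr\big[|\boldsymbol g^T(\boldsymbol h'-\boldsymbol h)|>\varepsilon/3\big]\le2\exp\Big(-\frac{\varepsilon^2}{20\theta}\Big)=\frac1{2L+2}.$$

So there is an outcome in which none of these at most $L+1$ events occurs. For this outcome, $\boldsymbol h''=\boldsymbol h'/(1+\varepsilon/3)$ lies in $\mathcal U$, and

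$$\boldsymbol w^T\boldsymbol h''\ge\frac{1-\varepsilon/3}{1+\varepsilon/3}\ge\frac1{1+\varepsilon}.$$

All nonzero entries of $\boldsymbol h''$ are at least $\theta/2=1/\kappa$. The restriction $\boldsymbol w'$ of $\boldsymbol w$ to the support of $\boldsymbol h''$ therefore satisfies $\|\boldsymbol w'\|\ge\boldsymbol w^T\boldsymbol h''\ge\|\boldsymbol w'\|_1/\kappa$. ∎

We can now prove the main result, in which all constraints of (1) hold exactly.

**Theorem 4.** *Assume (H). For every $a\ge1$ there is a constant $K$ with the following property. Let $\mathcal U$ be a polytope with 0/1 vertices and $\lambda=0$, or a polytope with $L$ facets and $\lambda=\log L$. If $\mathcal U$ is $(\alpha,0)$-approximable with effort $(t,a)$ and $\varepsilon\in(0,1]$, then $\mathcal U$ has a $((1+\varepsilon)\alpha,0)$-dominating set with at most*

$$2^{(t+\alpha/\varepsilon+\log m+\lambda)^K}\tag{13}$$

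*points. It can be computed with the same number of arithmetic operations and linear optimizations over $\mathcal U$. GPA with the resulting polytope is a $(1+\varepsilon)\alpha$-approximation for (1).*

*Proof.* Take $\kappa$ from Lemma 8 with accuracy $\varepsilon/3$. Theorem 3 gives an $(\alpha,\varepsilon/(3\kappa))$-dominating set $\mathcal S$ within the bound (13). Let $\boldsymbol w\ge\mathbf 0$ and let $\boldsymbol w'$ be the vector from Lemma 8. Scaling (3) gives

$$\|\boldsymbol w'\|\le\alpha\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\boldsymbol w'+\frac{\varepsilon}{3\kappa}\|\boldsymbol w'\|_1\le\alpha\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\boldsymbol w+\frac\varepsilon3\|\boldsymbol w'\|.$$

Therefore

$$\|\boldsymbol w\|\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\alpha\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\boldsymbol w\le(1+\varepsilon)\,\alpha\max_{\boldsymbol v\in\mathcal S}\boldsymbol v^T\boldsymbol w .$$

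Lemmas 2 and 1 finish the proof. ∎

For a family of uncertainty sets we define two thresholds, which may be infinite. The *computational threshold* is the infimum of the constants $\alpha$ for which, with a common $a$, all members are $(\alpha,0)$-approximable with effort $(1,a)$. The *geometric threshold* is the infimum of the constants $\alpha$ for which all members have $(\alpha,0)$-dominating sets of size quasi-polynomial in $m$.

**Corollary 1.** *Assume (H). For every family of uncertainty sets that are polytopes with 0/1 vertices or with quasi-polynomially many facets, the two thresholds are equal. If linear optimization over the sets takes quasi-polynomial time in $m$ and the length of the objective, then GPA attains every constant factor above the threshold in deterministic quasi-polynomial time.*

*Proof.* Theorem 4 shows that the geometric threshold is at most the computational one, and it provides the algorithm.

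Conversely, take an $(\alpha,0)$-dominating set and $\varepsilon\in(0,1)$, with $\alpha$ and $\varepsilon$ rational. Round all coordinates down to multiples of $\varepsilon/(\alpha m)$. The points stay in $\mathcal U$, and $\alpha\boldsymbol v^T\boldsymbol w$ decreases by at most $\varepsilon\|\boldsymbol w\|_1/m\le\varepsilon\|\boldsymbol w\|$. The rounded set is thus $(\alpha/(1-\varepsilon),0)$-dominating. A circuit of quasi-polynomial size can store it and solve the linear program of Lemma 1. ∎

## 6 Choosing the Best Polytope

For structured uncertainty sets, Theorem 2 can be evaluated directly, and explicit polytopes replace the greedy one.

First let $\mathcal U$ be the convex hull of the independent sets of a loopless matroid on $[m]$ with rank function $\operatorname{rk}$. By Edmonds [9], $\mathcal U$ consists of the vectors $\boldsymbol h\ge\mathbf 0$ with $\boldsymbol h(\mathcal I)\le\operatorname{rk}(\mathcal I)$ for all $\mathcal I$. For $\beta\ge1$, fix a set $\mathcal F$ that maximizes $|\mathcal I|-\beta\operatorname{rk}(\mathcal I)$, and put $R_\beta=\operatorname{rk}(\mathcal F)$. We write $\mathbf 1_{\mathcal I}$ for the incidence vector of $\mathcal I$.

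**Definition 5 (Matroid Policy).** *The matroid policy with factor $\beta$ is GPA with the polytope $\beta\operatorname{conv}\mathcal S$, where*

$$\mathcal S=\Big\{\mathbf 1_{\mathcal B}+\frac1\beta\mathbf 1_{[m]\setminus\mathcal F}\ \Big|\ \mathcal B\text{ is a basis of }\mathcal F\Big\}.\tag{14}$$

This policy enumerates the scenarios on $\mathcal F$ and is quasi-nominal on the remaining rows.

**Theorem 5.** *The set (14) is $(\beta,0)$-dominating and has at most $m^{R_\beta}$ points. Under (H), for every $a\ge1$ there is a constant $K$ such that the following holds. If a matroid polytope $\mathcal U$ is $(\alpha,0)$-approximable with effort $(t,a)$ and $\varepsilon\in(0,1]$, then $R_{(1+\varepsilon)\alpha}\le\Theta^K$.*

*Proof.* Comparing $\mathcal F$ with $\mathcal F\cup\mathcal I$ gives $|\mathcal I\setminus\mathcal F|/\beta\le\operatorname{rk}(\mathcal I\cup\mathcal F)-\operatorname{rk}(\mathcal F)$. By submodularity, every $\boldsymbol v\in\mathcal S$ satisfies

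$$\boldsymbol v(\mathcal I)\le\operatorname{rk}(\mathcal I\cap\mathcal F)+\operatorname{rk}(\mathcal I\cup\mathcal F)-\operatorname{rk}(\mathcal F)\le\operatorname{rk}(\mathcal I).$$

So $\mathcal S\subseteq\mathcal U$. The part of an independent set inside $\mathcal F$ extends to a basis of $\mathcal F$, which proves domination. There are at most $m^{R_\beta}$ such bases.

For the second claim let $\beta=(1+\varepsilon)\alpha$, and assume $R=R_\beta\ge1$. Edmonds' min-max formula [9] gives

$$\max\Big\{\boldsymbol h(\mathcal F)\ \Big|\ \boldsymbol h\in\mathcal U,\ \boldsymbol h\le\frac1\beta\mathbf 1_{\mathcal F}\Big\}=\min_{\mathcal I\subseteq\mathcal F}\Big(\operatorname{rk}(\mathcal I)+\frac{|\mathcal F\setminus\mathcal I|}{\beta}\Big)=R,$$

where the last step uses the choice of $\mathcal F$. Let $\boldsymbol h$ attain the maximum and put $\boldsymbol p=\boldsymbol h/R\in\Delta$. This vector is supported on $\mathcal F$ and has entries at most $1/(\beta R)$. Hence $\|\boldsymbol p\|\le1/\beta$.

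Among $r$ draws from $\boldsymbol p$, each falls into the span of the previous ones with probability at most $r/R$. The expected rank of the sample is therefore at least $r(1-r/R)$, and $\mathbb E\|\hat{\boldsymbol p}_r\|\ge1-r/R$. Thus

$$\gamma_r(\alpha)\ge1-\frac rR-\frac1{1+\varepsilon}\ge\frac\varepsilon2-\frac rR .$$

Theorem 2 with accuracy $\varepsilon/4$ gives $R\le4r/\varepsilon\le\Theta^{O(1)}$. ∎

The two parts of Theorem 5 yield the following corollary.

**Corollary 2.** *Under (H), the computational threshold of a family of matroid polytopes is the infimum of the constants $\beta\ge1$ for which $R_\beta$ is polylogarithmic in $m$ throughout the family.*

For an integral budget $\Gamma$, we have $R_\beta=\Gamma$ whenever $\beta<m/\Gamma$. Under (H), Theorem 5 therefore shows that for $\Gamma=m^{1-o(1)}$ no quasi-polynomial algorithm improves on the quasi-nominal factor $m/\Gamma$ by a fixed factor $1+\varepsilon$.

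As a mixed example, give one half of the rows the budget $\lceil\log m\rceil$ and the other half the budget $m/6$. Then $R_3=\lceil\log m\rceil$ for the smallest maximizer, while $R_\beta\ge m/6$ for $\beta<3$. The threshold is exactly $3$, although the quasi-nominal factor is of order $m/\log m$.

We finally ask when a simplex suffices. For a polytope (12), define

$$\beta^*=\max\{\mathbf 1^T\boldsymbol w\mid\boldsymbol w\in\mathcal U,\ \|\boldsymbol w\|\le1\}.\tag{15}$$

For the budgeted set, $\beta^*=\min(\Gamma,m/\Gamma)$. The program (15) and the rounding below are close to those of El Housni et al. [10] for packing bilinear programs. The simplex has the shape proposed in [3].

**Theorem 6.** *Let $\mathcal U$ be a polytope with $L$ facets. One linear program yields $\beta^*$ and a point $\boldsymbol v\in\mathcal U$ such that $\{\boldsymbol e_1,\dots,\boldsymbol e_m,\boldsymbol v\}$ is $(\beta^*,0)$-dominating. Under (H), for every $a\ge1$ there is a constant $K$ such that*

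$$\beta^*\le(t+\alpha+\log L)^K$$

*whenever $\mathcal U$ is $(\alpha,0)$-approximable with effort $(t,a)$.*

*Proof.* By duality, $\|\boldsymbol w\|\le1$ holds if and only if $\boldsymbol w\le\boldsymbol G^T\boldsymbol\pi$ for some $\boldsymbol\pi\ge\mathbf 0$ with $\mathbf 1^T\boldsymbol\pi\le1$. So (15) is a linear program. Its dual is

$$\min\{\mathbf 1^T\boldsymbol u+\sigma\mid\boldsymbol G^T\boldsymbol u+\boldsymbol v'\ge\mathbf 1,\ \boldsymbol G\boldsymbol v'\le\sigma\mathbf 1,\ \boldsymbol u,\boldsymbol v'\ge\mathbf 0,\ \sigma\ge0\}.$$

Take an optimal solution. As $\mathcal U$ is bounded, we can write $\boldsymbol v'=\sigma\boldsymbol v$ with $\boldsymbol v\in\mathcal U$. Every $\boldsymbol h\in\mathcal U$ satisfies

$$\boldsymbol h\le\sum_{i=1}^mh_i(\boldsymbol G^T\boldsymbol u)_i\,\boldsymbol e_i+\sigma\boldsymbol v .$$

The coefficients sum to $\boldsymbol u^T\boldsymbol G\boldsymbol h+\sigma\le\beta^*$, which proves domination.

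For the second claim put $\lambda=\log L+3$. Since $L>m$, Theorem 2 with $\varepsilon=1/(4\lambda)$ gives an $r\le(t+\alpha+\log L)^{O(1)}$ with $\gamma_r(\alpha)\le1/(4\lambda)$. If $\beta^*<r$, we are done.

Otherwise let $\boldsymbol w$ attain (15), and put $\boldsymbol p=\boldsymbol w/\beta^*$ and $\boldsymbol X=r\hat{\boldsymbol p}_r$. For a row $\boldsymbol g$ of $\boldsymbol G$, the number $\boldsymbol g^T\boldsymbol X$ is a sum of independent variables in $[0,1]$ with total mean at most one. Hence $\mathbb E\,2^{\boldsymbol g^T\boldsymbol X}\le e$ and $\Pr[\boldsymbol g^T\boldsymbol X>\lambda]\le1/(2L)$. With probability at least $1/2$ we therefore have $\boldsymbol X/\lambda\in\mathcal U$. In this event $\|\hat{\boldsymbol p}_r\|\ge\boldsymbol X^T\boldsymbol X/(\lambda r)\ge1/\lambda$, because $\boldsymbol X$ is integral. As $\|\boldsymbol p\|\le1/\beta^*$, we obtain

$$\frac1{2\lambda}-\frac\alpha{\beta^*}\le\gamma_r(\alpha)\le\frac1{4\lambda}.$$

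Thus $\beta^*\le4\alpha\lambda$. ∎

Under (H), a family of polytopes with quasi-polynomially many facets therefore admits a polylogarithmic factor in quasi-polynomial time only if $\beta^*$ is polylogarithmic. In that case $m+1$ scenarios already give such a factor.

## 7 Conclusion

A dominating polytope yields an approximation algorithm for two-stage robust linear programs. Under (H), we have shown a converse for each individual uncertainty set. For polytopes with 0/1 vertices or quasi-polynomially many facets, GPA matches every constant or polylogarithmic guarantee of a quasi-polynomial algorithm up to a factor $1+\varepsilon$, using quasi-polynomially many vertices. For general convex sets it does so with a small additive tolerance. In this range, a substantially better guarantee requires assumptions on the instances.

The exponents in our bounds are large, and we have not tested the greedy polytope numerically. It serves to identify the achievable factors. The polytopes of Section 6 are much simpler to construct.

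Two questions remain. The first is whether the tolerance in Theorem 3 can be removed for all convex uncertainty sets. The second is whether the equivalence holds without the rows $\boldsymbol C\boldsymbol x+\boldsymbol D\boldsymbol y\ge\boldsymbol b$, which our reduction uses.
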